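\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{coro}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Ls}{\operatorname{Ls}}

\begin{document}
\title{Solvable Game Forms with Almost Perfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic game form specifies the order of moves, the action sets and the transitions of Nature. Call it solvable if it has a subgame-perfect equilibrium for every assignment of continuous payoff functions to its moves. We characterize solvability for finite or infinite horizon forms with observed histories, compact metric spaces, weakly continuous transitions, and fixed action sets that are finite or have no isolated points. Two conditions must hold at every stage followed by at least two moves. (1)~If the stage has simultaneous moves and infinitely many action profiles, its transition is atomless. (2)~In each subgame that begins at an earlier stage with infinitely many action profiles, the expected sum of the squared masses of Nature's atoms is continuous in the distribution of play. Under perfect information, pure-strategy equilibria exist for all continuous payoffs exactly when (2) holds at every stage followed by at least one move. When transitions have densities, and densities and payoffs are continuous in actions but only measurable in states, with payoffs bounded and continuous at infinity, (1) alone is necessary and sufficient.
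\end{abstract}

\section{Introduction}

Which dynamic games with observed histories are sure to have a subgame-perfect equilibrium? With continuous payoffs, existence is classical when every stage is finite \citep{FL1983}, and when action sets are compact, one player moves at a time and there is no uncertainty \citep{Harris1985,HL1987}. Outside these classes it can fail. \citet{HRR1995} found a two-stage counterexample with simultaneous moves, and recovered existence by adding public randomization. \citet{LM2003} found a counterexample with perfect information and one chance move.

\citet{HS2020} showed that an extraneous device is unnecessary if each stage either has one active player and no chance move, or has an atomless chance move. They also obtained pure-strategy equilibria under perfect information, and allowed measurable dependence on states when transitions have densities with respect to an atomless measure. \citet{BD2021} studied further how far atomless chance moves can replace public randomization. These hypotheses are sufficient, and the two counterexamples show that they cannot simply be deleted. The examples do not tell us whether a given order of moves and a given law of motion are safe. This matters because atoms are common: they arise from discrete shocks, from censoring at a boundary, and from technologies that produce nothing out of nothing.

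We give a necessary and sufficient condition. Fix a game form with compact metric spaces, weakly continuous transitions and history-independent action sets, each finite or without isolated points. Let every move have its own payoff function. Theorem~\ref{thm-main} identifies the forms that have a subgame-perfect equilibrium for all continuous payoffs. Theorem~\ref{thm-pure} does the same for pure-strategy equilibria under perfect information, and Theorem~\ref{thm-meas} treats transitions with densities and measurable dependence on states. Within this class of forms, both existence problems studied by He and Sun thus have exact answers.

The answer has two parts. At a stage with simultaneous moves and infinitely many action profiles, the atomlessness assumed by He and Sun is necessary whenever two more moves follow. One atom at one action profile is enough for a counterexample. At the other stages atoms are allowed, and what matters is whether they can be \emph{created} in a limit. This is measured by the probability that two independent draws of Nature coincide. Its expectation must be continuous in the distribution of play, in each subgame that begins at an earlier stage with infinitely many action profiles. The probability equals zero for atomless transitions and one for deterministic transitions, so the known existence theorems are the two extreme cases.

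The sufficiency proof uses the backward and forward induction of \citet{HRR1995}, \citet{RR2002} and \citet{HS2020}. The new step is to refine the topology on histories so that the mass of the realized atom becomes continuous. Integration against Nature then preserves closed graphs even when continuation payoffs are not convex. For necessity we must produce a counterexample on an arbitrary offending form. The basic device, a pair of late movers who follow the sign of a vanishing incentive, is taken from the two known examples. We use it to reward an early mover when an atom of Nature is split. An inequality of \citet{Simons1972} then supplies a continuous cost under which this mover has no optimal action. A separate argument covers atoms that several simultaneous movers can split only jointly.\footnote{Sums of squared atoms describe convergence in the weak atomic topology of \citet{EK1994}. The approximation property in the proof of Lemma~\ref{lem-top} is a form of quasi-continuity, as in \citet{DHP2011}.}

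Section~\ref{sec-model} contains the model and the main theorem, Section~\ref{sec-app} an application, and Section~\ref{sec-var} the variations. The proofs are in the Appendix.

\section{Model and main result}\label{sec-model}

The stages are $t=1,2,\ldots$, up to a horizon $T\le\infty$. At stage $t$ the agents in a finite nonempty set $J_t$ move simultaneously. Each agent moves once, and $J^t=J_1\cup\dots\cup J_t$. Agent $j$ chooses $a_j$ from a compact metric space $A_j$ with at least two points, which is either finite or has no isolated points. Let $X_t=\prod_{j\in J_t}A_j$. Stage $t$ is \emph{simultaneous} if $|J_t|\ge2$, and \emph{infinite} if $X_t$ is infinite.

After the agents move, Nature draws a state from a compact metric space $S_t$.\footnote{Consecutive chance moves are combined into one. This is why every stage can be assumed to contain an agent with a real choice.} The set $H_0$ of initial histories is compact metric, and
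\[
Z_t=H_{t-1}\times X_t,\qquad H_t=Z_t\times S_t .
\]
Nature's law is a Borel transition probability $f_t(\cdot|z)$ from $Z_t$ to $S_t$. These data constitute a \emph{game form}. The form is \emph{continuous} if every $f_t$ is continuous for weak convergence.

A game is obtained by giving each agent $j$ a bounded Borel payoff function $u_j$ on the space $H_T$ of complete plays, which has the product topology. A strategy of $j\in J_t$ is a Borel transition probability from $H_{t-1}$ to $A_j$. A history $h\in H_{r-1}$ defines a subgame beginning at stage $r$, in which every strategy profile induces a distribution of plays.

\begin{defn}
A strategy profile is a subgame-perfect equilibrium if, for every $t$, $j\in J_t$ and $h\in H_{t-1}$, the mixed action of $j$ at $h$ maximizes the expectation of $u_j$ in the subgame $h$, given the other strategies. A continuous form is solvable if it has a subgame-perfect equilibrium for every family of continuous payoff functions.
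\end{defn}

A player who moves at several stages is represented by agents with a common payoff function. A continuous function on $H_T$ is continuous at infinity, so the one-shot deviation principle turns the definition into the usual one for such players.

Define the \emph{collision probability} of Nature at stage $t$ by
\[
c_t(z)=\sum_{s\in S_t}f_t(\{s\}|z)^2,\qquad z\in Z_t .
\]

\begin{cond}[Atomless Transitions]
Stage $t$ has atomless transitions if $c_t\equiv0$.
\end{cond}

\begin{cond}[Stable Atoms]
Stage $t$ has stable atoms if the following holds for every infinite stage $r<t$ and every $h\in H_{r-1}$. Whenever distributions $P_n$ on $Z_t$, induced by strategy profiles in the subgame $h$, converge weakly to some $P$, we have $\int c_t\,dP_n\to\int c_t\,dP$.
\end{cond}

\begin{thm}\label{thm-main}
A continuous game form is solvable if and only if, for every stage $t$ after which at least two agents move,
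\begin{enumerate}
\item[(i)] stage $t$ has atomless transitions if it is simultaneous and infinite, and
\item[(ii)] stage $t$ has stable atoms.
\end{enumerate}
\end{thm}

\begin{rmk}
Atoms are stable whenever $c_t$ is continuous. This covers atomless, deterministic, history-independent and norm-continuous transitions. The two-stage example of \citet{HRR1995} violates (i), and the example of \citet{LM2003} violates (ii).
\end{rmk}

\begin{rmk}
The counterexamples in the proof give different agents different payoffs. If several moves are assigned in advance to one player, (i) and (ii) remain sufficient but need not be necessary.
\end{rmk}

\section{Intergenerational saving with production risk}\label{sec-app}

Generation $t=1,2,\ldots$ inherits wealth $s_{t-1}\in[0,1]$, chooses a saving rate $a_t\in[0,1]$ and invests $y_t=a_ts_{t-1}$. It observes all past saving rates and wealth levels. Its utility may be any continuous function of the whole sequence of saving rates and wealth levels. The shocks $\xi_t$ are independent and identically distributed, and are seen only through wealth. Consider two technologies.

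\begin{enumerate}
\item \emph{Censored additive shocks:} $s_t=\min\{1,\max\{0,y_t+\xi_t\}\}$, where $\xi_t$ has a continuous distribution function $\Xi$. There may be atoms at $0$ and $1$, but $c_t=\Xi(-y_t)^2+(1-\Xi(1-y_t))^2$ is continuous.
\item \emph{Multiplicative shocks:} $s_t=\xi_ty_t$, where $\xi_t\in[0,1]$ is not almost surely constant. Then $c_t=1$ if $y_t=0$, and $c_t$ is a constant smaller than one if $y_t>0$. Taking $s_0=a_1=1$ and $a_2=1/n$ shows that stage $2$ does not have stable atoms.
\end{enumerate}

\begin{coro}
With censored additive shocks, a subgame-perfect equilibrium exists for all continuous utilities. With multiplicative shocks, there are continuous utilities for which none exists, even in mixed strategies.
\end{coro}

In the first case the equilibrium can be taken pure, by Theorem~\ref{thm-pure} below. The second conclusion holds even if the transition is atomless at every positive investment.

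\section{Variations of the main result}\label{sec-var}

\subsection{Pure strategies under perfect information}

A form has \emph{perfect information} if no stage is simultaneous.

\begin{thm}\label{thm-pure}
A continuous game form with perfect information has a pure-strategy subgame-perfect equilibrium for every family of continuous payoff functions if and only if every stage after which at least one agent moves has stable atoms.
\end{thm}

In particular, a continuous form with perfect information and infinite horizon is solvable in mixed strategies if and only if it is solvable in pure strategies.

\subsection{Measurable dependence on states}

A form, not necessarily continuous, is \emph{dominated} if $f_t(ds|z)=\varphi_t(z,s)\lambda_t(ds)$ for every $t$, where $\lambda_t$ is a Borel probability measure and $\varphi_t$ is Borel and continuous in the actions $(x_1,\ldots,x_t)$. The measure $\lambda_t$ may have atoms. A payoff function is \emph{admissible} if it is bounded, Borel, continuous in the sequence of actions, and continuous at infinity. The last requirement means that its oscillation over plays that agree up to stage $t$ tends to zero uniformly as $t\to\infty$.

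\begin{thm}\label{thm-meas}
A dominated game form has a subgame-perfect equilibrium for every family of admissible payoff functions if and only if every simultaneous infinite stage after which at least two agents move has atomless transitions. A dominated form with perfect information has a pure-strategy subgame-perfect equilibrium for all admissible payoffs.
\end{thm}

\subsection{Feasibility constraints}

\begin{prop}\label{prop-constr}
The existence assertions of Theorems~\ref{thm-main}--\ref{thm-meas} remain true if each $j\in J_t$ must choose from a nonempty compact set $\Gamma_j(h)\subseteq A_j$. Here the conditions are imposed on the unconstrained form, and $\Gamma_j$ is a continuous correspondence on $H_{t-1}$. For Theorem~\ref{thm-meas} it need only be measurable and continuous in past actions.
\end{prop}

\section{Appendix}

\subsection{Technical preparations}

All metrics are denoted by $d$ and are bounded by one, and $d(\cdot,\emptyset)=1$. For a bounded Borel function $g$ on $H_t$, put $K_tg(z)=\int g(z,s)f_t(ds|z)$. Let
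\[
m_t(z,s)=f_t(\{s\}|z),\qquad
m_t^n(z,s)=\int\max\{0,1-n\,d(s,s')\}\,f_t(ds'|z).
\]
Then $m_t^n\downarrow m_t$ and $K_tm_t^n\downarrow K_tm_t=c_t$. In a continuous form, $m_t^n$ and $K_tm_t^n$ are continuous, so $m_t$ and $c_t$ are upper semicontinuous.

The integral of a correspondence is the set of integrals of its measurable selections. We use the following known results, as well as Skorokhod's representation theorem.

\begin{lem}\label{lem-known}
\begin{enumerate}
\item A correspondence from a standard Borel space to a Polish space with Borel graph and nonempty compact values is measurable and has a Borel selection \citep[Theorem~28.8]{Kechris1995}. A Borel family of probability measures on a product of Polish spaces has jointly Borel conditional distributions \citep[Proposition~7.27]{BS1978}.
\item Let $f$ be a Borel transition probability between Polish spaces $Z$ and $S$, and let $Q$ be a bounded measurable correspondence from $Z\times S$ to $\bR^l$ with nonempty compact values. There is a Borel function $g(z,p,s)\in Q(z,s)$, defined for $p\in\int Q(z,s)f(ds|z)$, with $\int g(z,p,s)f(ds|z)=p$ \citep{Mertens2003}. Moreover, $Q(z,\cdot)$ and $\co Q(z,\cdot)$ have the same integral against any finite atomless measure \citep[Section~D.II.4]{Hd1974}.
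\item Let $A_1,\ldots,A_n$ be compact metric spaces and $P$ a bounded upper hemicontinuous correspondence from $\prod_iA_i$ to $\bR^n$ with nonempty compact convex values. Some Borel selection of $P$ defines a game with a mixed Nash equilibrium \citep{SZ1990}.
\item Let $(\phi_N)$ be a uniformly bounded sequence of real functions on a set $Y$. Suppose that $\sum_N\mu_N\phi_N$ attains its supremum on $Y$ whenever $\mu_N\ge0$ and $\sum_N\mu_N=1$. Then \citep{Simons1972}
\[
\sup_Y\limsup_N\phi_N\ \ge\ \inf\bigl\{\sup_Y\phi:\ \phi\in\co\{\phi_1,\phi_2,\ldots\}\bigr\}.
\]
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem~\ref{thm-main}: sufficiency}\label{sec-suff}

Assume (i) and (ii), and rescale each $u_j$ to take values in $[0,1]$. Fix a reference play. Let $u_j^l$ be the function obtained from $u_j$ by replacing all coordinates after stage $l$ by those of the reference play, and let $\omega_j^l=\sup|u_j-u_j^l|$. If $T=\infty$, then $\omega_j^l\to0$ as $l\to\infty$.

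\subsubsection{A finer topology on histories}

Call stage $t$ \emph{early} if at least two agents move after it. For early $t$ and $h\in H_{t-1}$, put
\[
\gamma_t^n(h)=\sup_{x\in X_t}(K_tm_t^n-c_t)(h,x),\qquad
N_t=\{h:\ \lim_n\gamma_t^n(h)>0\}.
\]
The function under the supremum is lower semicontinuous. The supremum may therefore be taken over a countable dense set, and $N_t$ is Borel. For other stages let $N_t=\emptyset$. Define
\[
w_t(h,x,s)=\begin{cases}m_t(h,x,s)&\text{if $t$ is early and }h\notin N_t,\\ 0&\text{otherwise.}\end{cases}
\]
By (i), $w_t\equiv0$ at every simultaneous infinite stage.

\begin{lem}\label{lem-top}
\begin{enumerate}
\item The set $N_t$ is empty unless stage $t$ is infinite and has one agent. It has probability zero under every profile in every subgame that begins at an infinite stage $r<t$.
\item There are separable metrizable topologies $\tau_t$ on the spaces $H_t$, with the original Borel sets, such that:
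\begin{enumerate}
\item $w_t$ and $u_j^l$, for $j\in J^t$ and $l\le t$, are $\tau_t$-continuous;
\item if $h_n\to h$ in $\tau_{t-1}$ and $x_n\to x$, the law of $(h_n,x_n,s)$ under $f_t(\cdot|h_n,x_n)$ converges weakly on $(H_t,\tau_t)$ to the law of $(h,x,s)$ under $f_t(\cdot|h,x)$.
\end{enumerate}
\end{enumerate}
\end{lem}

\begin{proof}
For a history $h$, let $\|g\|_h$ be the supremum of $\bE|g|$ over all profiles in the subgame $h$.

(1) The set $N_t$ is empty if $X_t$ is finite. By Dini's theorem it is also empty if $c_t\equiv0$. Now let $t$ be early, $r<t$ infinite and $h\in H_{r-1}$. We claim that
\begin{equation}\label{eq-dini}
\|m_t^n-m_t\|_h=\|K_tm_t^n-c_t\|_h\to0 .
\end{equation}
Otherwise there are $\delta>0$ and induced distributions $P_n$ with $\int(K_tm_t^k-c_t)\,dP_n>\delta$ for all $k\le n$. A subsequence converges to some $P$. Stability of atoms gives $\int(K_tm_t^k-c_t)\,dP\ge\delta$ for every $k$, contradicting dominated convergence. Playing at stage $t$ a Borel approximate maximizer from the countable dense set shows that $\|\gamma_t^n\|_h\le\|K_tm_t^n-c_t\|_h$. Hence $N_t$ has probability zero.

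(2) Call a bounded Borel function on $H_t$ or $Z_t$ \emph{regular} if it is a $\|\cdot\|_h$-limit of continuous functions, for each infinite stage $r\le t$ and each $h\in H_{r-1}$. Regularity is preserved by linear combinations, products and absolute values. The class $\mathcal R_t$ of regular functions on $H_t$ has two properties.
\begin{enumerate}
\item[(R1)] It is closed under products and contains the continuous functions, $w_t$, and the functions $u_j^l$ with $l\le t$.
\item[(R2)] If $g\in\mathcal R_t$, then $K_tg(h,\cdot)$ is continuous for every $h$, and $h\mapsto\max_x|K_tg(h,x)-\phi(x)|$ belongs to $\mathcal R_{t-1}$ for every $\phi\in C(X_t)$.
\end{enumerate}
In (R1), only $w_t$ for early $t$ needs checking. For $r<t$ use \eqref{eq-dini} and part (1). For $r=t$, we have $\|m_t^n-w_t\|_h=\gamma_t^n(h)\to0$ if $h\notin N_t$, and $\|w_t\|_h=0$ if $h\in N_t$.

For (R2), $K_t$ preserves continuity and does not increase the seminorms, so $K_tg$ is regular. If stage $t$ is infinite, taking $r=t$ shows that $K_tg(h,\cdot)$ is a uniform limit of continuous functions. If it is finite, continuity is automatic. Finally, suppose that $g_1,g_2$ are Borel on $Z_t$ and continuous in $x$. An approximate maximizer of $|g_1-g_2|$ at stage $t$ gives $\|\max_xg_1-\max_xg_2\|_h\le\|g_1-g_2\|_h$. Thus maximization over $x$ preserves regularity.

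Choose countable dense subsets of all the spaces $C(H_t)$ and $C(X_t)$. Start on each $H_t$ with the first subset and the functions listed in (a). Close these families under products and under the operation in (R2), with $\phi$ in the second subset. This yields countable families $\mathcal G_t\subseteq\mathcal R_t$. The family $\mathcal G_t$ defines a Borel injection of $H_t$ into a countable product of compact intervals. Let $\tau_t$ be the induced topology. Then (a) holds.

If $h_n\to h$ in $\tau_{t-1}$, then $K_tg(h_n,\cdot)\to K_tg(h,\cdot)$ uniformly for every $g\in\mathcal G_t$. Hence $K_tg(h_n,x_n)\to K_tg(h,x)$. Since $\mathcal G_t$ is closed under products, the Stone--Weierstrass theorem gives weak convergence of the laws in the product of intervals. All these laws are carried by the image of $H_t$, so (b) follows.
\end{proof}

For the rest of Section~\ref{sec-suff}, $H_t$ carries $\tau_t$, and $Z_t$ carries the product of $\tau_{t-1}$ and the topology of $X_t$.

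\subsubsection{Backward induction}

A \emph{continuation correspondence} at stage $t$ is a correspondence $Q$ from $H_t$ to $[0,1]^{J^t}$ with nonempty values and closed graph. Put
\[
Q^\sharp(y)=\begin{cases}Q(y)&\text{if }w_t(y)>0,\\ \co Q(y)&\text{if }w_t(y)=0,\end{cases}
\qquad
P_Q(z)=\int Q^\sharp(z,s)\,f_t(ds|z).
\]
If $w_t\equiv0$, then $P_Q$ is convex valued. Applying Lemma~\ref{lem-known}(2) to the atomless part of $f_t$ gives
\begin{equation}\label{eq-lyap}
P_Q(h,x)=\int Q(h,x,s)\,f_t(ds|h,x)
\end{equation}
when $t$ is early and $h\notin N_t$. The same identity is obvious when $Q$ is convex valued.

Write $\Ls Q_n\subseteq Q$ if every subsequential limit of points $(y_n,v_n)$ with $v_n\in Q_n(y_n)$ lies in the graph of $Q$.

\begin{lem}\label{lem-int}
If $Q_n,Q$ are continuation correspondences with $\Ls Q_n\subseteq Q$, then $\Ls P_{Q_n}\subseteq P_Q$. In particular, $P_Q$ has a closed graph.
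\end{lem}

\begin{proof}
Let $z_n\to z$ and $\int q_n(z_n,s)f_t(ds|z_n)\to p$, where $q_n(z_n,\cdot)$ is a selection of $Q_n^\sharp(z_n,\cdot)$. By Lemma~\ref{lem-top}, there are random histories $y_n=(z_n,s_n)$ and $y=(z,s)$ with the corresponding laws such that $y_n\to y$ almost surely. Along a subsequence, $q_n(y_n)$ converges weakly in $L^2$ to some $\xi$ with mean $p$. The distance from $q_n(y_n)$ to $\co Q(y)$ tends to zero almost surely. By Mazur's lemma, $\xi\in\co Q(y)$ almost surely.

Consider a point $y^\circ=(z,s^\circ)$ with $m=w_t(y^\circ)>0$. Then $\Pr(y=y^\circ)=m$. Choose a closed neighborhood $O$ of $y^\circ$ with $\Pr(y\in O)<4m/3$. For large $n$ we also have $\Pr(y_n\in O)<4m/3$. Hence $O$ contains at most one point $y_n^\circ$ of the form $(z_n,s')$ with $w_t(y_n^\circ)>2m/3$. Since $w_t$ is continuous, almost surely on the event $\{y=y^\circ\}$ we have $y_n=y_n^\circ$ for all large $n$. In particular $y_n^\circ\to y^\circ$.

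There are only countably many such $y^\circ$. Along a further subsequence, each sequence $q_n(y_n^\circ)\in Q_n(y_n^\circ)$ converges to a point of $Q(y^\circ)$, and $\xi$ equals this point on $\{y=y^\circ\}$. Thus $\bE[\xi|y]$ is a selection of $Q^\sharp$ with mean $p$.
\end{proof}

Let $\underline p_j(z)=\min\{p_j:p\in P_Q(z)\}$. For $h\in H_{t-1}$, let $\Pi_Q(h)$ be the set of probability measures $\pi$ on $\{(x,p):p\in P_Q(h,x)\}$ with the following properties, where $v=\int p\,d\pi$.
\begin{enumerate}
\item[(E1)] The marginal of $\pi$ on $X_t$ is a product $\alpha=\bigotimes_{j\in J_t}\alpha_j$.
\item[(E2)] $\int\phi(a_j)(p_j-v_j)\,d\pi=0$ for all $j\in J_t$ and $\phi\in C(A_j)$.
\item[(E3)] $\int\underline p_j(h,a_j,a_{-j})\,\alpha_{-j}(da_{-j})\le v_j$ for all $j\in J_t$ and $a_j\in A_j$.
\item[(E4)] If stage $t$ has one agent and is not the last stage, $\pi$ is a point mass. If it is simultaneous and finite, $\pi$ is carried by the graph of a function on $X_t$.
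\end{enumerate}
When (E4) imposes nothing, $w_t\equiv0$ and $P_Q$ is convex valued. Let $\Phi_t(Q)(h)$ be the set of vectors $(v_j)_{j\in J^{t-1}}$ obtained from measures in $\Pi_Q(h)$. For $t=1$ these vectors lie in a one-point space. The operator $\Phi_t$ is monotone with respect to inclusion.

\begin{lem}\label{lem-back}
The correspondence $\Pi_Q$ has nonempty values. If $\Ls Q_n\subseteq Q$, then $\Ls\Pi_{Q_n}\subseteq\Pi_Q$ and $\Ls\Phi_t(Q_n)\subseteq\Phi_t(Q)$. In particular, $\Phi_t(Q)$ is a continuation correspondence.
\end{lem}

\begin{proof}
If $J_t=\{j\}$, take a point mass at a point of the compact graph of $P_Q(h,\cdot)$ where $p_j$ is largest. If the stage is simultaneous, some Borel selection $p(\cdot)$ of $P_Q(h,\cdot)$ has a Nash equilibrium $\alpha$. This follows from Nash's theorem in the finite case, and otherwise from Lemma~\ref{lem-known}(3), with earlier agents treated as players with one action. The law of $(x,p(x))$ under $\alpha$ belongs to $\Pi_Q(h)$.

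Now let $h_n\to h$, $\pi_n\in\Pi_{Q_n}(h_n)$ and $\pi_n\to\pi$. By Lemma~\ref{lem-int}, $\pi$ is carried by the graph of $P_Q(h,\cdot)$. Properties (E1), (E2) and (E4) pass to weak limits. The same lemma gives $\liminf_n\underline p_j^{\,n}(h_n,x_n)\ge\underline p_j(h,x)$ whenever $x_n\to x$, where $\underline p_j^{\,n}$ refers to $Q_n$. Skorokhod's theorem and Fatou's lemma then give (E3). The assertion about $\Phi_t$ follows because the probability measures on $X_t\times[0,1]^{J^t}$ form a compact set.
\end{proof}

\subsubsection{Finite and infinite horizon}

Let
\[
B_t(h)=\{v\in[0,1]^{J^t}:\ |v_j-u_j^l(h)|\le\omega_j^l\text{ for all }j\in J^t,\ l\le t\}.
\]
This set contains the payoff vector of every play extending $h$. So $B_t$ is a convex-valued continuation correspondence, and $\Phi_t(B_t)\subseteq B_{t-1}$.

If $T<\infty$, put $E_T=B_T=\{u\}$ and $E_{t-1}=\Phi_t(E_t)$. If $T=\infty$, put $E_t^0=B_t$ and $E_{t-1}^{n+1}=\Phi_t(E_t^n)$. These correspondences decrease in $n$. Their intersection $E_t$ is a continuation correspondence, and $\Ls E_t^n\subseteq E_t$. By Lemma~\ref{lem-back}, in both cases
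\begin{equation}\label{eq-self}
E_t\subseteq B_t,\qquad E_{t-1}\subseteq\Phi_t(E_t).
\end{equation}

If stage $t$ is not early, $E_t$ is convex valued. Indeed, either $t=T$, or $t=T-1$ and $E_t$ consists of the payoffs from the optimal mixed actions of the only remaining agent. Hence \eqref{eq-lyap} holds for $Q=E_t$ at every stage $t$ and every $h\notin N_t$.

\subsubsection{Forward induction}

\begin{lem}\label{lem-forw}
Let $D\subseteq H_{t-1}\setminus N_t$ be Borel, and let $v_{t-1}$ be a Borel selection of $E_{t-1}$ on $D$. There are Borel mixed actions $\alpha_j(h)$, $j\in J_t$, and a Borel selection $v_t$ of $E_t$ on $D\times X_t\times S_t$ with the following property. For each $h\in D$, $\alpha(h)$ is a Nash equilibrium of the game with payoffs $K_tv_t(h,\cdot)$, and gives the agents in $J^{t-1}$ the payoffs $v_{t-1}(h)$.
\end{lem}

\begin{proof}
By \eqref{eq-self} and Lemmas~\ref{lem-known}(1) and~\ref{lem-back}, there is a Borel choice of $\pi(h)\in\Pi_{E_t}(h)$ whose mean $v(h)$ extends $v_{t-1}(h)$. Let $\alpha(h)$ be its marginal and $p(h,x)$ a jointly Borel version of its conditional mean given $x$. By (E4) or convexity, $p(h,x)\in P_{E_t}(h,x)$ for $\alpha(h)$-almost all $x$. Where this inclusion fails, replace $p$ by a fixed Borel selection of $P_{E_t}$.

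We punish profitable deviations as in \citet{SZ1990}. Let $L_j(h)$ be the set of $a_j$ with $\int p_j(h,a_j,\cdot)\,d\alpha_{-j}(h)>v_j(h)$. It has a Borel graph, and it is $\alpha_j(h)$-null by (E2). At profiles where exactly one agent $j$ plays in $L_j(h)$, replace $p$ by a Borel selection of $P_{E_t}$ that minimizes $p_j$. This changes $p(h,\cdot)$ only on an $\alpha(h)$-null set. An action outside $L_j(h)$ keeps its expected payoff, and an action in $L_j(h)$ now earns at most $v_j(h)$ by (E3). So $\alpha(h)$ is an equilibrium for $p(h,\cdot)$ with payoff $v(h)$. By \eqref{eq-lyap} and Lemma~\ref{lem-known}(2), $p=K_tv_t$ for a Borel selection $v_t$ of $E_t$.
\end{proof}

It remains to treat the sets $N_t$ and the histories that lead to them. Define Borel sets $D_{t-1}\subseteq H_{t-1}$ as follows. If stage $t$ is infinite, $D_{t-1}=N_t$. If no stage $k\ge t$ is infinite, $D_{t-1}=\emptyset$. Otherwise, working back from the next infinite stage, let $D_{t-1}$ consist of the histories at which some action profile leads into $D_t$ with positive probability. Then
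\begin{equation}\label{eq-null}
f_t(\{s:(h,x,s)\in D_t\}|h,x)=0\quad\text{if $h\notin D_{t-1}$ or stage $t$ is infinite.}
\end{equation}
For a finite stage this is the definition. For an infinite stage with $D_t\neq\emptyset$, let $k$ be the next infinite stage. One pure profile reaches $N_k$ with positive probability from every point of $D_t$, so \eqref{eq-null} follows from Lemma~\ref{lem-top}(1).

Fix Borel selections $e_t^\circ$ of $E_t$, chosen to maximize the $j$th coordinate when $J_t=\{j\}$. Put $e_t=e_t^\circ$ outside $D_t$. For $h\in D_{t-1}$ we define the play at $h$ as follows, and let $e_{t-1}(h)$ be the resulting expectation of the $J^{t-1}$-coordinates of $e_t$.
\begin{itemize}
\item If stage $t$ is infinite, it has one agent $j$, and $K_te_t=K_te_t^\circ$ by \eqref{eq-null}. The $j$th coordinate of this function is $\max\{p_j:p\in P_{E_t}(h,x)\}$, which is upper semicontinuous by Lemma~\ref{lem-int}. Agent $j$ plays a maximizer.
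\item If stage $t$ is finite, the agents play a Nash equilibrium of the finite game $K_te_t(h,\cdot)$, taken pure if there is one agent.
\end{itemize}
This recursion is finite, because it restarts at each infinite stage. The choices can be made Borel by Lemma~\ref{lem-known}(1), and $e_t$ is a selection of $B_t$.

Start from $v_0=e_0$. Suppose that $v_{t-1}$ equals $e_{t-1}$ on $D_{t-1}$ and is a selection of $E_{t-1}$ elsewhere. After $h\in D_{t-1}$, use the play just defined and put $v_t=e_t$. Outside $D_{t-1}$, apply Lemma~\ref{lem-forw} and then reset $v_t$ to $e_t$ on $D_t$. By \eqref{eq-null} this does not change $K_tv_t$.

We obtain a strategy profile whose play at every $h\in H_{t-1}$ is a Nash equilibrium for $K_tv_t(h,\cdot)$. In every subgame, the $j$th coordinate of $v_t$ is a martingale from the stage of agent $j$ onward, and it is within $2\omega_j^t$ of $u_j$. Hence $v_t$ is the true continuation payoff at every history, and the profile is subgame perfect. \qed

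\subsection{Proof of Theorem~\ref{thm-main}: necessity}

Fix a stage $t$ after which at least two agents move. Agents whose payoffs are not specified receive zero.

\subsubsection{A switch}

\begin{lem}\label{lem-switch}
There are continuous functions $\chi,\zeta:H_T\to[0,1]$ with the following property. For every continuous $\psi:H_t\to\bR$, the agents after stage $t$ can be given continuous payoffs such that, in every subgame-perfect equilibrium, $p=\bE[\chi|h_t]$ and $q=\bE[\zeta|h_t]$ satisfy, at every $h_t\in H_t$,
\[
q\ge\min\{p,1-p\},\qquad
(p,q)=\begin{cases}(1,0)&\text{if }\psi(h_t)>0,\\ (0,0)&\text{if }\psi(h_t)<0.\end{cases}
\]
\end{lem}

\begin{proof}
Take $C\in J_{t+1}$. Let $C'$ be another agent in $J_{t+1}$ if there is one, and an agent in $J_{t+2}$ otherwise. Let $\chi,\chi'$ be continuous functions of their respective actions, each with minimum $0$ and maximum $1$. Put
\[
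\zeta=\chi(1-\chi')+\chi'(1-\chi),\qquad u_C=\psi\chi+\chi',\qquad u_{C'}=\psi\chi'.
\]
If $\psi\ne0$, optimality forces first $\chi'$ and then $\chi$ to equal $1_{\{\psi>0\}}$. If $\psi=0$, the expectation of $\chi'$ given $h_t$ and the action of $C$ is almost surely a constant $p'$. This follows from independence if the two agents move together, and from the indifference of $C$ otherwise. Thus $q=p(1-p')+p'(1-p)\ge\min\{p,1-p\}$.
\end{proof}

\subsubsection{Atomless transitions}\label{sec-nec1}

Suppose that stage $t$ is simultaneous and infinite, and that $f_t(\cdot|h,x^*)$ has an atom $s^*$, where $x^*=(a_k^*)_{k\in J_t}$. We adapt the example of \citet{HRR1995}. Take distinct $i,j\in J_t$ with $A_i$ infinite. Give every other $k\in J_t$ the payoff $-d(a_k,a_k^*)$.

Choose a continuous $b>0$ on $S_t$ with $b(s^*)f_t(\{s^*\}|h,x^*)>\frac12\int b\,df_t(\cdot|h,x^*)$, and put $\beta(x,s)=b(s)/\int b\,df_t(\cdot|h,x)$. Choose distinct points $a_i^n\ne a_i^*$ converging to $a_i^*$, and a continuous $\psi$ on $A_i$ with $\psi(a_i^n)=(-1)^nd_n$, where $d_n=d(a_i^n,a_i^*)$. Fix $a_j'\ne a_j^*$ and a continuous $y:A_j\to[0,1]$ that equals $1$ only at $a_j^*$ and $0$ only at $a_j'$. Apply Lemma~\ref{lem-switch} to $\psi$, and let
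\begin{align*}
u_i&=\psi\cdot(y-\tfrac12)+|\psi|\,y(1-y)-d(a_i,a_i^*)^2-\zeta,\\
u_j&=y\,\beta\cdot(\tfrac12-\chi)-y(1-y).
\end{align*}
Suppose that there is an equilibrium, and let $Y=\bE y$ and $V=\bE[y(1-y)]$ at $h$. The action $a_i^n$ earns $d_n\bigl((-1)^n(Y-\frac12)+V\bigr)-d_n^2$.

If $|Y-\frac12|+V>0$, agent $i$ can earn a positive amount, so $\psi\ne0$ almost surely. The payoff of $j$ from an action is then $y\,(\frac12-\Pr(\psi>0))-y(1-y)$, which is strictly convex in $y$. Hence $V=0$ and $Y\neq\frac12$, and $\psi$ almost surely has the sign of $Y-\frac12$. If $Y>\frac12$, the best reply of $j$ is $y=0$. If $Y<\frac12$, it is $y=1$. Both are contradictions.

Therefore $j$ plays $a_j^*$ and $a_j'$ with probability $\frac12$ each. Agent $i$ earns $-\bE[d(a_i,a_i^*)^2+\zeta]$ and can obtain $-d_n^2$ for every $n$. So $i$ plays $a_i^*$ and $\bE\zeta=0$. This forces $p(h,x^*,s^*)\in\{0,1\}$. The probability measure $\beta f_t(\cdot|h,x^*)$ gives $s^*$ mass greater than $\frac12$, so the payoff of $j$ from $a_j^*$ is not zero. The payoff from $a_j'$ is zero, which contradicts the indifference of $j$. Thus (i) is necessary.

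\subsubsection{Stable atoms}\label{sec-nec2}

Suppose that (i) holds and that stability fails at stage $t$, for an infinite stage $r<t$ and a history $h\in H_{r-1}$. Then $c_t\not\equiv0$, so stage $t$ has one agent or is finite. All play below takes place in the subgame $h$.

\medskip\noindent\textbf{Step 1. Locating an atom that splits.}
Since $c_t$ is upper semicontinuous, there are $\delta_0\in(0,1)$ and induced distributions $P_n\to P$ with $\int c_t\,dP-\int c_t\,dP_n\ge2\delta_0$. Represent them by random points $z_n\to z$ of $Z_t$. Then
\begin{equation}\label{eq-drop}
\Pr\bigl(c_t(z_n)\le c_t(z)-\delta_0\bigr)\ge\delta_0 .
\end{equation}
Put $\epsilon=\delta_0/20$. Take a countable family $\mathcal B$ of continuous functions $b:X_t\times S_t\to[0,1]$ such that, for each point and each neighborhood of it, some member equals $1$ at the point and vanishes outside the neighborhood. We take the supports so small that $b(x,\cdot)\equiv0$ for some $x$ and, if $X_t$ is finite, for all but at most one $x$.

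For $b\in\mathcal B$ and $z'=(h',x')\in Z_t$, let
\[
\nu_{z'}(ds)=b(x',s)f_t(ds|z'),\qquad M(z')=\nu_{z'}(S_t).
\]
Let $F^b$ be the set where $\max_s\nu_{z'}(\{s\})\ge(1-\epsilon)M(z')$. It is closed, because $m_t$ is upper semicontinuous and $M$ is continuous. Let $O^b$ be the set where $\max_s\nu_{z'}(\{s\})<(1-2\epsilon)M(z')$.

Fix a value of $z$, with action component $x$. Choose finitely many atoms $s_l$ of $f_t(\cdot|z)$, with masses $\mu_l$, such that $\sum_l\mu_l^2>c_t(z)-\delta_0/2$. Choose $b_l\in\mathcal B$ with $b_l(x,s_l)=1$ and $z\in F^{b_l}$, whose supports have disjoint projections on $S_t$. If $z'$ is close to $z$ and lies in none of the sets $O^{b_l}$, then $f_t(\cdot|z')$ has distinct atoms of masses at least $(1-3\epsilon)\mu_l$. In that case $c_t(z')>c_t(z)-\delta_0$.

So, almost surely and for all large $n$, the event in \eqref{eq-drop} implies
\[
\Omega_n^b=\{z\in F^b,\ M(z)>0,\ z_n\in O^b\}
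\]
for some $b$ in a finite list that depends on $z$ but not on $n$. Outside an event of probability less than $\delta_0/2$, one finite list and one lower bound on $n$ suffice. Hence some $b$ satisfies $\limsup_n\Pr(\Omega_n^b)>0$, and therefore
\begin{equation}\label{eq-pos}
\limsup_n\bE\bigl[M(z)1_{\Omega_n^b}\bigr]>0 .
\end{equation}
Fix this $b$ and write $F=F^b$.

For $\kappa>0$ define
\[
R_\kappa(z')=\sup\{\nu_{z'}(B):\ B\text{ Borel},\ \nu_{z'}(B)<(\tfrac12+\kappa)M(z')\},
\]
with value $0$ if $M(z')=0$, and let $R_0=\lim_{\kappa\downarrow0}R_\kappa$. In the supremum it suffices to use sets $B=\{\phi>0\}$ with $\phi$ continuous and $\nu_{z'}(\phi=0)=0$. Hence $R_\kappa$ is lower semicontinuous for $\kappa>0$, and $R_0$ is Borel.

On $F$ we have $R_0\le\epsilon M$, because for small $\kappa$ the set $B$ must omit the large atom. On $O^b$ we have $R_0\ge2\epsilon M$. Indeed, if some atom has mass at least $2\epsilon M$, use the lighter of this atom and its complement. Otherwise partition $S_t$ into finitely many sets of mass less than $2\epsilon M$, and collect them until their total mass first reaches $2\epsilon M$.

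For a continuous $G:Z_t\to[0,1]$, $\kappa\ge0$ and $x\in X_r$, put
\[
\rho_\kappa^G=\max\{0,\ R_\kappa-(\epsilon+G)M\},\qquad
W_\kappa^G(x)=\sup\bE[\rho_\kappa^G],
\]
where the supremum is over profiles that play $x$ at $h$. Let $G_N=\min\{1,N d(\cdot,F)\}$. The bound on $F$ shows that $\rho_0^{G_N}\downarrow0$ pointwise. On the other hand, on $\Omega_n^b$ we have $\rho_0^{G_N}(z_n)\ge(\epsilon-G_N(z_n))M(z_n)$, and $G_N(z_n)\to0$ on $\{z\in F\}$. By \eqref{eq-pos} there is $\delta>0$ with $\sup_xW_0^{G_N}(x)>\delta$ for all $N$. By monotonicity in $N$ and compactness, there are profiles $x^n=(a_j^n)$ converging to some $x^*=(a_j^*)$ in $X_r$ such that
\begin{equation}\label{eq-seq}
\text{for every }N,\qquad W_0^{G_N}(x^n)>\delta\quad\text{for all large }n.
\end{equation}
We may assume that $a_j^n=a_j^*$ whenever $A_j$ is finite.

\medskip\noindent\textbf{Step 2. The game after stage $r$.}
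Fix $G$ and omit it from the notation. Choose $e\in J_t$, and call the other agents of stages $r+1,\ldots,t$ \emph{operators}. A \emph{plan} consists of a continuous function $\psi$ on $H_t$ and, for each operator $j\in J_{k+1}$, a continuous function $\psi_j$ on $H_k\times A_j$.

Given a plan and a continuous $\theta:X_r\to[0,\frac14]$, give operator $j$ the payoff $\psi_j$, give the agents after stage $t$ the payoffs of Lemma~\ref{lem-switch}, and put
\[
u_e=b\cdot(\tfrac12+\theta-\chi-\zeta),\qquad g=b\cdot(\chi-\zeta-\epsilon-G).
\]
The function $g$ will be paid to an agent of stage $r$. In a subgame-perfect equilibrium, let $U(x)$ be the expectation of $g$ after $x$ is played at $h$.

\begin{lem}\label{lem-gadget}
\begin{enumerate}
\item We have $U(x)\le\bE[\rho_\kappa]\le W_\kappa(x)$ for every $\kappa>\theta(x)$, and for $\kappa=0$ if $\theta(x)=0$. The expectation refers to equilibrium play after $x$.
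\item If $\psi>0$ at all histories following $(h,x)$, then $U(x)=0$.
\item Let $0<\kappa\le\frac14$. Then $W_\kappa$ is lower semicontinuous. For each $x$ and each $W<W_\kappa(x)$ there is a plan $\Psi$ with the following property. If $\theta(x)=\kappa$ and the plan in force agrees after $(h,x)$ with a positive multiple of $\Psi$, then $U(x)>W$ in every equilibrium.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Agent $e$ has an action at which $b$ vanishes whatever the others do. If the stage is simultaneous, $b$ is nonzero at only one action profile. In either case, optimality for $e$ gives
\[
\int(p+q)\,d\nu_{z'}\le(\tfrac12+\theta(x))M(z')
\]
at almost every $z'\in Z_t$ that is reached. Let $B=\{s:p(z',s)>\frac12\}$. Lemma~\ref{lem-switch} gives $p-q\le1_B\le p+q$. Hence $\int(p-q)\,d\nu_{z'}\le\nu_{z'}(B)\le R_\kappa(z')$ for every $\kappa>\theta(x)$. If $\theta(x)=0$, let $\kappa\downarrow0$.

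(2) Agent $e$ earns $(\theta-\frac12)M$ and can earn zero. So $M=0$ almost surely.

(3) We first prove a local claim. \emph{Given $z^\circ=(h^\circ,x^\circ)\in Z_t$ and $\eta>0$, there are a continuous $\psi^\circ$ on $X_t\times S_t$ and a neighborhood of $h^\circ$ with the following property. Suppose that, at a history $h'$ in this neighborhood, $\theta=\kappa$, the operators of stage $t$ play as in $x^\circ$, and $\psi(h',\cdot)$ is a positive multiple of $\psi^\circ$. Then the equilibrium expectation of $g$ at $h'$ is at least $\rho_\kappa(z^\circ)-\eta$.}

If $\rho_\kappa(z^\circ)=0$, take $\psi^\circ\equiv1$ and argue as in (2). Otherwise choose $B=\{\phi>0\}$, with $\phi$ continuous and $\nu_{z^\circ}(\phi=0)=0$, such that
\[
R_\kappa(z^\circ)-\eta/2<\nu_{z^\circ}(B)<(\tfrac12+\kappa)M(z^\circ).
\]
Put $\psi^\circ(x',s)=\phi(s)+n\,d(x',x^\circ)$. Below, $o(1)$ refers to $n\to\infty$ and $h'\to h^\circ$, uniformly over equilibria. On $B$ we have $(p,q)=(1,0)$. So at $z'=(h',x')$ agent $e$ earns $I(z')-L(z')$, where
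\[
I(z')=(\tfrac12+\kappa)M(z')-\nu_{z'}(B),\qquad L(z')=\int_{S_t\setminus B}(p+q)\,d\nu_{z'} .
\]
The function $I$ is continuous and positive at $z^\circ$, and $L(h',x^\circ)\le2\nu_{(h',x^\circ)}(\phi=0)=o(1)$. Hence $e$ can earn $I(z^\circ)-o(1)>0$. If $n\,d(x',x^\circ)>\max|\phi|$, then $\psi^\circ(x',\cdot)>0$ and $e$ earns at most zero. Every optimal choice therefore has $d(x',x^\circ)=o(1)$, and then $L(z')=o(1)$. At such a choice the expectation of $g$ is at least
\[
\nu_{z'}(B)-L(z')-(\epsilon+G(z'))M(z')\ \ge\ \rho_\kappa(z^\circ)-\eta/2-o(1).
\]
This proves the claim.

For a continuous $\gamma\le\rho_\kappa$ on $Z_t$, put $\gamma_t=\gamma$ and, for $k=t-1,\ldots,r$,
\[
V_k=\max_{x'\in X_{k+1}}\gamma_{k+1}(\cdot,x'),\qquad\gamma_k=K_kV_k .
\]
These functions are continuous, and $\gamma_r(h,x)$ is the largest expectation of $\gamma$ attainable after $x$. Since $\rho_\kappa$ is an increasing limit of continuous functions, $W_\kappa(x)=\sup_\gamma\gamma_r(h,x)$. In particular, $W_\kappa$ is lower semicontinuous.

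Choose $\gamma$ and $\eta>0$ with $\gamma_r(h,x)-(t-r+1)\eta>W$. We build the plan forward, for $k=r,\ldots,t-1$. Suppose that the law of $h_k$ after $(h,x)$ has been determined. For each $h^\circ\in H_k$ take a maximizer $x^\circ$ of $\gamma_{k+1}(h^\circ,\cdot)$. Take an open ball around $h^\circ$, with boundary of probability zero, on which
\[
\gamma_{k+1}(\cdot,x^\circ)>V_k-\eta\qquad\text{and}\qquad V_k<V_k(h^\circ)+\eta .
\]
If $k=t-1$, take the ball inside the neighborhood given by the claim. Pass to a finite subcover and remove from each ball the closures of its predecessors. This gives disjoint open sets $O_l$ of total probability one, with associated profiles $x^l=(a_j^l)$. For operators $j\in J_{k+1}$ put
\[
\psi_j(h_k,a_j)=-\sum_ld(h_k,H_k\setminus O_l)\,d(a_j,a_j^l).
\]
On $O_l$, the only optimal action of $j$ is $a_j^l$. For $k<t-1$ this determines the law of $h_{k+1}$, and gives $\bE V_{k+1}\ge\bE V_k-\eta$. For $k=t-1$ put $\psi=\sum_ld(h_k,H_k\setminus O_l)\psi^l$, where $\psi^l$ is supplied by the claim. Then
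\[
U(x)\ge\bE V_{t-1}-2\eta\ge\gamma_r(h,x)-(t-r+1)\eta>W.\qedhere
\]
\end{proof}

We scale the plans supplied by part (3) so that all their functions are bounded by one. Fix $i\in J_r$ with $A_i$ infinite. There are two cases, according to whether
\begin{equation}\label{eq-case}
\inf_N\ \sup_{a\in A_i}W_0^{G_N}(a,a_{-i}^*)>0 .
\end{equation}

\medskip\noindent\textbf{Step 3. The case where \eqref{eq-case} holds.}
Give every other $j\in J_r$ the payoff $-d(a_j,a_j^*)$, and write $a$ for the profile $(a,a_{-i}^*)$. Let $Y$ be the set of pairs $(\sigma,C)$, where $\sigma$ is a strategy profile that plays some such $a$ at $h$, and $C\subseteq Z_t$ is Borel. Put
\[
\phi_N(\sigma,C)=\bE^\sigma\bigl[1_C\cdot(R_0-(\epsilon+G_N)M)\bigr].
\]
These functions decrease in $N$ to a nonpositive limit. Each finite convex combination dominates some $\phi_N$, so by \eqref{eq-case} the suprema of these combinations are bounded away from zero. By Lemma~\ref{lem-known}(4), some $\sum_N\mu_N\phi_N$ does not attain its supremum. Use the continuous function $G=\sum_N\mu_NG_N$ in Step~2, and put
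\[
V(\kappa)=\sup_{a\in A_i}W_\kappa(a),\qquad V^*=\lim_{\kappa\downarrow0}V(\kappa).
\]
By the choice of $G$,
\begin{equation}\label{eq-unatt}
\bE^\sigma[\rho_0]<V(0)\le V^*\quad\text{for all the above profiles }\sigma .
\end{equation}

Let $\kappa_n=1/(4n)$. The sets $\{a:W_{\kappa_n}(a)>V^*-\kappa_n\}$ are nonempty and open. They are infinite because $A_i$ has no isolated points. Choose distinct points $a^n$ in them. After passing to a subsequence, there are continuous $\lambda^n:A_i\to[0,1]$ with disjoint supports and $\lambda^n(a^n)=1$. Let $\Psi^n$ be the plan of Lemma~\ref{lem-gadget}(3) for $\kappa_n$, $a^n$ and $W=V^*-\kappa_n$. Use the plan $\sum_n2^{-n}\lambda^n\Psi^n$ and the function $\theta=\sum_n\kappa_n\lambda^n$. Both series converge uniformly.

The function $V(2\kappa)-V^*$ is monotone and tends to zero as $\kappa\downarrow0$. So there is a continuous $\omega$ on $[0,\frac14]$ with $\omega(0)=0$ and $\omega(\kappa)>V(2\kappa)-V^*$ for $\kappa>0$. Put
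\[
u_i=g-\omega(\theta(a_i)).
\]
In an equilibrium, every action of $i$ earns strictly less than $V^*$. This follows from Lemma~\ref{lem-gadget}(1), together with \eqref{eq-unatt} where $\theta=0$ and the choice of $\omega$ where $\theta>0$. But $a^n$ earns more than $V^*-\kappa_n-\omega(\kappa_n)$, which tends to $V^*$. Thus $i$ has no best reply at $h$, and there is no equilibrium.

\medskip\noindent\textbf{Step 4. The case where \eqref{eq-case} fails.}
By \eqref{eq-seq}, stage $r$ has other agents with infinite action sets. Label them $1,\ldots,k$. Agents of stage $r$ with finite action sets get the payoff $-d(a_j,a_j^*)$, and we suppress their coordinates. Put $\eta=4^{-k}\delta/2$, choose $N$ with $W_0^{G_N}(x^*)<\eta$, and use $G=G_N$.

Take $\kappa_n\to0$ in $(0,\frac14]$. By \eqref{eq-seq}, $W_{\kappa_n}(x^n)>\delta$ for large $n$. By lower semicontinuity and the absence of isolated points, we may perturb $x^n$, keeping this inequality and the limit $x^*$, so that $a_j^n\ne a_j^*$ for $j\in\{i,1,\ldots,k\}$. Pass to a subsequence along which each $d(a_j^n,a_j^*)$ decreases strictly. Let $\ell$ be the multiple of $d(\cdot,a_i^*)$ whose maximum on $A_i$ is one, and let $\ell_n=\ell(a_i^n)$. We may assume that $2\ell_n<1$.

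For each of these agents choose continuous $\lambda_j^n:A_j\to[0,1]$ that equal one exactly at $a_j^n$. Their supports are to be disjoint, to omit $a_j^*$, and to have diameters tending to zero. We also require $\ell\le2\ell_n$ on the support of $\lambda_i^n$. Let $\Lambda^n=\prod_j\lambda_j^n$, and let $C\subseteq X_r$ be the closed set consisting of $x^*$ and the supports of all the $\Lambda^n$.

Let $\Psi^n$ be the plan of Lemma~\ref{lem-gadget}(3) for $\kappa_n$, $x^n$ and $W=\delta$. Use $\theta=\sum_n\kappa_n\Lambda^n$ and the plan $\sum_n2^{-n}\Lambda^n\Psi^n$, with $d(x_r,C)$ added to its function $\psi$. By Lemma~\ref{lem-gadget}, every equilibrium satisfies
\[
U(x^n)>\delta,\qquad U(x^*)<\eta,\qquad U=0\text{ outside }C .
\]
The payoffs at stage $r$ are
\begin{align*}
u_i&=g+\eta\,\ell(a_i),\\
u_1&=\sum_n\lambda_1^n(a_1)\,\ell_n\,(\ell(a_i)-2\ell_n),\\
u_j&=\sum_n\frac1n\prod_{l=1}^j\lambda_l^n(a_l)\qquad(2\le j\le k).
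\end{align*}
They are continuous, because the supports are disjoint and the coefficients tend to zero. Suppose that there is an equilibrium, and let $L=\bE\,\ell(a_i)$ at $h$.

If $L=0$, agent $i$ plays $a_i^*$. The realized profile is then $x^*$ or lies outside $C$, so $i$ earns less than $\eta$. An action with $\ell=1$ earns $\eta$, a contradiction.

If $L>0$, the numbers $\ell_n(L-2\ell_n)$ have a positive maximum. By strict concavity, it is attained on a set $\mathcal I$ of one index or two consecutive indices, and $2\ell_n<L$ for $n\in\mathcal I$. Agent $1$ uses only the actions $a_1^n$ with $n\in\mathcal I$. Let $\pi_j(n)$ be the probability that agents $1,\ldots,j$ all play their action with index $n$. Then $\max_n\pi_1(n)\ge\frac12$.

Inductively, agent $j$ uses only actions $a_j^n$ whose index maximizes $\pi_{j-1}(n)/n$. Such an index lies in $\mathcal I$ and satisfies $\pi_{j-1}(n)\ge\frac12\max\pi_{j-1}$. One of these actions has probability at least $\frac12$, so $\max\pi_j\ge\frac14\max\pi_{j-1}$. Hence $\pi_k(n)\ge4^{-k}$ for some $n\in\mathcal I$.

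The corresponding action $a_i^n$ earns at least $4^{-k}\delta=2\eta$, since profiles with unequal indices lie outside $C$. An action outside the supports of the $\lambda_i^n$, $n\in\mathcal I$, earns at most $\eta$. So almost surely $\ell(a_i)\le\max_{n\in\mathcal I}2\ell_n<L$, contradicting the definition of $L$. This completes the proof of Theorem~\ref{thm-main}. \qed

\subsection{Proof of Theorem~\ref{thm-pure}}

For sufficiency, repeat Section~\ref{sec-suff}, calling a stage early if at least one agent moves after it, and requiring a point mass in (E4) at every stage. The only stage that is not early is a last stage $T$, where $E_T$ is single valued. So \eqref{eq-lyap} still holds for $Q=E_t$ outside $N_t$. All actions chosen in the forward induction are now pure.

For necessity, let $C$ be the agent of stage $t+1$, and let $\chi$ be a continuous function of this agent's action with minimum $0$ and maximum $1$. Put $u_C=\psi\chi$ and $\zeta=\min\{\chi,1-\chi\}$. The conclusions of Lemma~\ref{lem-switch} hold in every pure-strategy equilibrium. That lemma is the only place where a second later agent was used. Since stage $r$ has one agent, \eqref{eq-seq} implies \eqref{eq-case}. Steps 1--3 of Section~\ref{sec-nec2} therefore give continuous payoffs with no pure-strategy equilibrium. \qed

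\subsection{Proof of Theorem~\ref{thm-meas}}

For existence, put $N_t=\emptyset$ and let $\mathcal R_t$ be the class of bounded Borel functions on $H_t$ that are continuous in $(x_1,\ldots,x_t)$. It satisfies (R1), because $m_t(z,s)=\varphi_t(z,s)\lambda_t(\{s\})$. By Scheff\'e's lemma and dominated convergence, $K_tg$ is continuous in the actions for $g\in\mathcal R_t$. Maximization over the compact set $X_t$ preserves this continuity and Borel measurability, so (R2) holds. The construction of the topologies in Lemma~\ref{lem-top} uses only (R1) and (R2), and continuity at infinity gives $\omega_j^l\to0$. The rest of Section~\ref{sec-suff} applies unchanged, as does its pure-strategy version.

For necessity, Section~\ref{sec-nec1} uses continuity of the transitions only through the map $x\mapsto\int b\,df_t(\cdot|h,x)$ at one history $h$. This map is continuous in a dominated form, and the payoffs constructed there are admissible. \qed

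\subsection{Proof of Proposition~\ref{prop-constr}}

For $j\in J_t$ and $a$ in a countable dense subset of $A_j$, the functions $h\mapsto d(a,\Gamma_j(h))$ belong to $\mathcal R_{t-1}$. Add them to the generators of $\mathcal G_{t-1}$. Then $\Gamma_j$ is $\tau_{t-1}$-continuous. In the definition of $\Pi_Q(h)$, require $\alpha_j(\Gamma_j(h))=1$ and impose (E3) only for $a_j\in\Gamma_j(h)$.

In Lemma~\ref{lem-back}, nonemptiness is proved on $\prod_j\Gamma_j(h)$. The support requirement passes to limits by upper hemicontinuity. Property (E3) does so because each $a_j\in\Gamma_j(h)$ is a limit of points of $\Gamma_j(h_n)$. In the forward induction, restrict deviations, maximizers and finite games to feasible actions. The sets $N_t$ and $D_t$ remain those of the unconstrained form, so \eqref{eq-null} is unaffected. \qed

\end{document}
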